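\documentclass[aps,amsmath,amssymb]{revtex4}
\usepackage{bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathop{\mathrm{Tr}}}
\newcommand{\Var}{\mathop{\mathrm{Var}}}
\newcommand{\Rr}{\bm{R}_{\mathrm{r}}}
\newcommand{\Rt}{\bm{R}_{\mathrm{t}}}
\newcommand{\D}{{\cal D}}
\newcommand{\IH}{\overline{{\cal I}_{\bm H}}}

\begin{document}

\title{A short proof of the replica formula for the Kronecker channel model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hatabu, Takeda and Kabashima used the replica method to reduce the mutual information of the Gaussian Kronecker MIMO channel to that of a nonrandom channel containing only the transmitter correlation. We prove their formula for independent symbols from a finite constellation, at every positive noise level, and identify its extremum as a global minimum. The two correlation matrices are assumed to have compactly supported limiting spectra and bounded normalized traces. When their norms are bounded, the error for $K$ transmission antennas is $O(K^{-1/36})$. The proof switches on the reception antennas one at a time and shows that the minimum of the replica potential is almost conserved. Both bounds come from the same estimate, and no interpolation path has to be constructed. The only results quoted are the maximum-entropy property of the Gaussian distribution, the I-MMSE relation and the Efron--Stein inequality.
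\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Statistical mechanics has supplied information theory with many formulas for large random systems. They are usually obtained in a few lines by the replica method, while their proofs are much longer. This paper gives a short proof of one such formula from wireless communication.

A multiple-input multiple-output (MIMO) system with $K$ transmission and $L$ reception antennas is described in the Kronecker model by
\begin{equation}
\label{eq:model}
\bm r=\bm H\bm b+\sigma\bm\eta,\qquad \bm H=\sqrt{\Rr}\,\bm\Xi\sqrt{\Rt}.
\end{equation}
Here $\bm b$ is a vector of independent symbols, $\bm\eta$ is Gaussian noise, $\bm\Xi$ is an i.i.d.\ Gaussian matrix, and $\Rr$ and $\Rt$ are deterministic correlation matrices. The replica analyses of i.i.d.\ channels \cite{Tanaka} and of rotationally invariant channels \cite{TUK} do not cover this model, since $\Rt$ singles out a basis. Hatabu, Takeda and Kabashima \cite{HTK} found that in the large-system limit the mutual information per symbol is
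\begin{equation}
\label{eq:HTK}
\IH=\mathop{\mathrm{Extr}}_{\lambda}\left\{\widehat G(\lambda)+I_{\Rt}\left(\frac{\lambda}{\sigma^2}\right)\right\},
\end{equation}
where $\widehat G$ is determined by $K/L$ and the spectrum of $\Rr$, and $I_{\Rt}$ is the mutual information of the channel with matrix $\sqrt{\Rt}$. This is Eq.~(14) of Ref.~\cite{HTK}, which its authors designate as their primary result. Their derivation assumes analytic continuation in the replica number and replica symmetry.

Several related formulas have since been proved. For $\Rr$ and $\Rt$ equal to the identity, Korada and Macris \cite{KM} obtained the upper bound for binary inputs. Equality was established by Reeves and Pfister \cite{RP} under a single-crossing condition on the prior, and by Barbier, Macris, Dia and Krzakala \cite{BMDK} through spatial coupling. The simplest method known to us is adaptive interpolation \cite{BM,BKMMZ}. It has been applied to random correlation on the receiver side \cite{BMMK}, to signals produced by a random layer \cite{Gabrie}, and to certain time-series designs \cite{TLB}. Chen and Xia \cite{CX} treated any number of random layers by weak solutions of a Hamilton--Jacobi equation. We know of no written proof of Eq.~(\ref{eq:HTK}) for general deterministic $\Rr$ and $\Rt$, although these methods can presumably be adapted to it.

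A proof by adaptive interpolation has many parts. In Ref.~\cite{BMMK}, for example, an interpolating free energy is differentiated by Gaussian integration by parts and is shown to concentrate. Concentration of the overlap is deduced on average over an added perturbation. Two differential equations then define the paths for the upper and lower bounds, and the Jacobians of their flows are estimated so that the average over the perturbation remains usable.

Of these parts we keep only the concentration of the free energy. We attach a replica potential to the system in which $l$ reception antennas are active. Its minimum is essentially the right-hand side of Eq.~(\ref{eq:HTK}) for $l=0$ and the left-hand side for $l=L$. At a minimizer, the mutual information is automatically almost linear in the strength of a Gaussian side channel. A one-line likelihood identity turns this linearity into concentration of the estimation error, which determines the information carried by the next antenna. Consecutive minima therefore differ by $o(1/K)$, and summing over $l$ proves Eq.~(\ref{eq:HTK}). The result holds for finite constellations and for correlation matrices with compactly supported limiting spectra and bounded normalized traces.

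Two ideas are borrowed. The first, due to Reeves and Pfister \cite{RP}, is to add one measurement at a time and to control it through the squared error and the posterior covariance, with the help of a variance bound for the information density. The second is that a free energy is regular where a smooth function touches it. This is central to Mourrat's Hamilton--Jacobi approach \cite{Mourrat,DM}, in whose language our minimum is a Hopf--Lax formula. Our contribution is to join the two in a telescoping sum, which needs neither a single-crossing condition nor a uniqueness theorem for a partial differential equation, and to give the short concentration argument of Section~\ref{sec:error}.

Section~\ref{sec:analysis} contains the proof for bounded correlation matrices and ends with the precise theorem. Section~\ref{sec:sum} is a summary. The Appendix treats limiting spectra, outlying eigenvalues and real channels. The perturbative expansion and the demodulation algorithm of Ref.~\cite{HTK} are not discussed.

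\section{Analysis}
\label{sec:analysis}

\subsection{Model and tools}

Gaussian variables are complex and circularly symmetric, and are called standard if they have mean zero and identity covariance. In Eq.~(\ref{eq:model}), $\bm\eta$ is standard, the entries of $\bm\Xi$ are centered with variance $1/L$, and $\Rr$ and $\Rt$ are Hermitian and positive semidefinite. The symbols $b_k$ are independent and take values in a finite subset of the unit disk $|b|\le1$, as in phase shift keying. Their joint law is $P(\bm b)$, and $\bm b$, $\bm\Xi$, $\bm\eta$ are independent. With $\beta=K/L$ and a standard $K$-dimensional noise $\bm\eta'$, the quantities in Eq.~(\ref{eq:HTK}) are
\begin{gather}
\IH=\frac1K I(\bm b;\bm r\,|\,\bm H),\qquad
I_{\Rt}(s)=\frac1K I\bigl(\bm b;\sqrt{s\Rt}\,\bm b+\bm\eta'\bigr),\\
\label{eq:G}
G(x)=-\frac1\beta\int\rho_{\Rr}(d\mu)\ln(1-\beta\mu x),\qquad
\widehat G(\lambda)=\sup_x\{\lambda x-G(x)\}.
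\end{gather}
Here $\rho_{\Rr}$ is the eigenvalue distribution of $\Rr$, and the supremum is over those $x$ for which $1-\beta\mu x>0$ on its support. (Equation~(9) of Ref.~\cite{HTK} is printed without the leading minus sign. The sign above is the one required by Eq.~(10) there, by which $G'(0)$ is the mean eigenvalue of $\bm\Xi^\dag\Rr\bm\Xi$.)

In this section $K$ and $L$ are finite, $\rho_{\Rr}$ is the empirical distribution, and we assume that for some $M\ge1$
\begin{equation}
\label{eq:M}
L/K\le M,\qquad \beta\|\Rr\|\le M,\qquad \|\Rt\|/\sigma^2\le M,
\end{equation}
where $\|\cdot\|$ is the operator norm. The letter $C$ denotes constants that depend only on $M$. We use three standard facts.
\begin{itemize}
\item[(a)] Maximum entropy \cite{Telatar}: a complex random vector with covariance matrix $\bm\Sigma$ has differential entropy $h\le\ln\det(\pi e\bm\Sigma)$.
\item[(b)] I-MMSE relation \cite{GSV}: for a bounded random vector $\bm x$ and $\bm y=\sqrt\lambda\,\bm x+\bm\eta'$ with independent standard noise, $dI(\bm x;\bm y)/d\lambda=\E|\bm x-\E[\bm x|\bm y]|^2$. This derivative is nonincreasing in $\lambda$.
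\item[(c)] Efron--Stein inequality \cite{BLM}: if $F$ is a square-integrable function of independent variables and $F^{(i)}$ is obtained by resampling the $i$th of them, then $\Var F\le\sum_i\E(F^{(i)}-F)_+^2$.
\end{itemize}

The laws of $\bm\Xi$ and $\bm\eta$ are unitarily invariant, so we may take $\Rr$ diagonal, with entries $\mu_l$. After division by $\sigma$, the $l$th antenna receives
\begin{equation}
y_l=\sqrt{a_l/K}\,\bm\xi_l^\dag\bm x+\eta_l,\qquad
\bm x=\sqrt{\Rt}\,\bm b/\sigma,\qquad a_l=\beta\mu_l,
\end{equation}
where the $\bm\xi_l$ are independent standard vectors, $|\bm x|^2\le MK$ and $0\le a_l\le M$. We combine the first $l$ antennas with a side channel of strength $\lambda\ge0$:
\begin{equation}
\D_{l,\lambda}=\bigl(\bm\xi_1,y_1,\ldots,\bm\xi_l,y_l,\ \sqrt\lambda\,\bm x+\bm\eta'\bigr),\qquad
f_l(\lambda)=\frac1K I(\bm b;\D_{l,\lambda}).
\end{equation}
Thus $f_0(\lambda)=I_{\Rt}(\lambda/\sigma^2)$ and $f_L(0)=\IH$. Fact (b), applied conditionally on the data of the $l$ antennas, shows that $f_l$ is concave with
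\begin{equation}
\label{eq:immse}
f_l'(\lambda)=\frac1K\E\bigl|\bm x-\E[\bm x|\D_{l,\lambda}]\bigr|^2\in[0,M].
\end{equation}
The conditional variance of $y_l$ given $\D_{l-1,\lambda}$ and $\bm\xi_l$ has mean $1+a_lf'_{l-1}(\lambda)$. The chain rule, fact (a) and Jensen's inequality therefore give
\begin{equation}
\label{eq:step}
0\le K\{f_l(\lambda)-f_{l-1}(\lambda)\}=h(y_l|\D_{l-1,\lambda},\bm\xi_l)-\ln(\pi e)\le\ln\bigl(1+a_lf_{l-1}'(\lambda)\bigr)\le M^2.
\end{equation}
The next three subsections show that the logarithmic bound is nearly attained wherever $f_{l-1}$ is nearly linear.

\subsection{Fluctuation of the free energy}
\label{sec:var}

The information density $\imath_{l,\lambda}=\ln\{P(\bm b|\D_{l,\lambda})/P(\bm b)\}$ has mean $Kf_l(\lambda)$. We first show that
\begin{equation}
\label{eq:var}
\Var\imath_{l,\lambda}\le CK\qquad(0\le l\le L,\ 0\le\lambda\le3M^2).
\end{equation}
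Stack the $l+K$ observations as $\bm y=\bm A\bm b+\bm z$, with $\bm z$ standard. Then
\begin{equation}
\imath_{l,\lambda}=F-|\bm z|^2,\qquad F=-\ln\sum_{\bm b'}P(\bm b')e^{-|\bm w|^2},\qquad \bm w=\bm y-\bm A\bm b'=\bm A(\bm b-\bm b')+\bm z.
\end{equation}
Since $\Var|\bm z|^2=l+K$, it suffices to treat $F$. Let $\langle\cdot\rangle$ be the average over $\bm b'$ drawn from the posterior. By Bayes' rule, $(\bm A,\bm y,\bm b')$ has the law of $(\bm A,\bm y,\bm b)$, so $(\bm A,\bm w)$ has the law of $(\bm A,\bm z)$. If a resampling changes $\bm w$ to $\tilde{\bm w}$ and $F$ to $\tilde F$, Jensen's inequality gives
\begin{equation}
\tilde F-F=-\ln\bigl\langle e^{|\bm w|^2-|\tilde{\bm w}|^2}\bigr\rangle\le\bigl\langle|\tilde{\bm w}|^2-|\bm w|^2\bigr\rangle .
\end{equation}

Resample the $j$th row of $\bm A$ together with $z_j$. Only $w_j$ changes, so $(\tilde F-F)_+^2\le\langle|\tilde w_j|^4\rangle$. For an antenna row, $\tilde w_j$ given $\bm b$ and $\bm b'$ is a centered Gaussian of variance at most $1+4M^2$. A side-channel row is deterministic, and then $\tilde w_j=w_j-z_j+\tilde z_j$ is a sum of three variables, each of which is standard. In both cases $\E(\tilde F-F)_+^2\le C$.

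Next resample $b_k$. This adds to $\bm w$ the $k$th column $\bm A_k$ of $\bm A$, multiplied by a number of modulus at most 2. Hence $\tilde F-F\le4\langle|\bm A_k^\dag\bm w|\rangle+4|\bm A_k|^2$, and
\begin{equation}
\E(\tilde F-F)_+^2\le32\,\E|\bm A_k|^2+32\,\E|\bm A_k|^4\le C.
\end{equation}
The last step holds because $\bm A_k$ consists of at most $MK$ centered Gaussians of variance at most $M^2/K$ and a fixed vector of squared norm at most $\lambda M$. There are $l+2K$ resamplings in all, so fact (c) proves Eq.~(\ref{eq:var}).

\subsection{Concentration of the estimation error}
\label{sec:error}

Fix $1\le l\le L$ and $0\le\lambda\le2M^2$, and write $f=f_{l-1}$ and $\D=\D_{l-1,\lambda}$. We measure the nonlinearity of $f$ near $\lambda$ by
\begin{equation}
\label{eq:eps}
\epsilon=f'(\lambda)-f'(\lambda+\delta)+\delta,\qquad\delta=K^{-1/4},
\end{equation}
so that $\delta\le\epsilon\le M+1$. Let $\bm u=\bm x-\E[\bm x|\D]$ be the estimation error, let $\bm u'$ be a conditionally independent copy of $\bm u$ given $\D$, and put $v=f'(\lambda)=\E|\bm u|^2/K$. We show that
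\begin{equation}
\label{eq:shell}
\E\bigl||\bm u|^2-Kv\bigr|\le CK\epsilon,\qquad \E|\bm u^\dag\bm u'|^2\le CK^2\epsilon .
\end{equation}

Make a further observation $\bm y'=\sqrt\delta\,\bm u+\bm z'$, where $\bm z'$ is a fresh standard noise with density $\varphi$. Given $\D$, this is equivalent to observing $\sqrt\delta\,\bm x+\bm z'$. Two side channels of strengths $\lambda$ and $\delta$ can be rotated into one of strength $\lambda+\delta$ and an independent noise. We realize $\D_{l-1,\lambda+\delta}$ in this way. With $p(\cdot|\D)$ the conditional density of $\bm y'$, set
\begin{equation}
T=\imath_{l-1,\lambda+\delta}-\imath_{l-1,\lambda}=\ln\frac{\varphi(\bm z')}{p(\bm y'|\D)},\qquad
S=\ln\frac{p(\bm y'|\D)}{\varphi(\bm y')},
\end{equation}
where the second expression for $T$ is Bayes' rule. The unknown density cancels in the sum:
\begin{equation}
\label{eq:key}
T+S=|\bm y'|^2-|\bm z'|^2=\delta|\bm u|^2+2\sqrt\delta\,\mathrm{Re}(\bm u^\dag\bm z').
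\end{equation}
Taking expectations and using the concavity of $f$, we get
\begin{equation}
\label{eq:ES}
\E S=K\{\delta f'(\lambda)-f(\lambda+\delta)+f(\lambda)\}\le K\delta\epsilon .
\end{equation}
As usual for a log-likelihood ratio \cite{Pinsker}, $\E e^{-S}=1$ and $|S|\le S+2e^{-S}$ imply $\E|S|\le K\delta\epsilon+2$. The variance of $T$ is at most $CK$ by Eq.~(\ref{eq:var}), and so is that of the last term of Eq.~(\ref{eq:key}). Subtracting the means in Eq.~(\ref{eq:key}) therefore gives
\begin{equation}
\delta\,\E\bigl||\bm u|^2-Kv\bigr|\le2K\delta\epsilon+C\sqrt K .
\end{equation}
Since $\sqrt K=K\delta^2\le K\delta\epsilon$, this is the first bound in Eq.~(\ref{eq:shell}).

For the second, let $\bm\Sigma=\E[\bm u\bm u^\dag|\D]$, whose eigenvalues are at most $MK$. Fact (a) gives $\E T\le\E\ln\det(\bm I+\delta\bm\Sigma)$. Using $t-\ln(1+t)\ge t^2/\{2(1+t)\}$ for $t\ge0$, we obtain
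\begin{equation}
K\delta\epsilon\ge\E S\ge\E\Tr\{\delta\bm\Sigma-\ln(\bm I+\delta\bm\Sigma)\}\ge\frac{\delta^2\,\E\Tr\bm\Sigma^2}{2(1+\delta MK)} .
\end{equation}
As $\E\Tr\bm\Sigma^2=\E|\bm u^\dag\bm u'|^2$ and $\delta K\ge1$, Eq.~(\ref{eq:shell}) follows.

\subsection{Addition of one antenna}
\label{sec:one}

With the same notation, we now deduce that
\begin{equation}
\label{eq:one}
0\le\ln(1+a_lv)-K\{f_l(\lambda)-f_{l-1}(\lambda)\}\le C\epsilon^{1/8}.
\end{equation}
This is an entropic form of the fact that random projections are nearly Gaussian \cite{SDF}. Reeves \cite{Reeves} proves a sharper version, also by a computation with two replicas. The following direct argument suffices here.

Write $a=a_l$. Let $p$ be the density of $\sqrt{a/K}\,\bm\xi_l^\dag\bm u+\eta_l$ given $\D$ and $\bm\xi_l$, and let $q$ be the centered Gaussian density of variance $1+av$. By Eq.~(\ref{eq:step}), the middle expression of Eq.~(\ref{eq:one}) is nonnegative and equals $h(q)-\E h(p)$.

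The integral of a product of two densities is the density at zero of the difference of independent samples from them. For fixed $\bm u$ and $\bm u'$, averaging over $\bm\xi_l$ makes each such difference a centered Gaussian. A centered Gaussian of variance $t$ has density $1/(\pi t)$ at zero, so
\begin{equation}
\label{eq:L2}
\E\int(p-q)^2=\frac1\pi\E\left[\frac1{2+a|\bm u-\bm u'|^2/K}-\frac2{2+av+a|\bm u|^2/K}+\frac1{2+2av}\right]\le C\sqrt\epsilon .
\end{equation}
The inequality holds because each denominator is at least 2 and, by Eq.~(\ref{eq:shell}), is within $C\sqrt\epsilon$ of $2+2av$ in $L^1$.

Both $p$ and $q$ are bounded by $1/\pi<1/e$, and $-t\ln t$ increases on $[0,1/e]$. Checking the cases $p\le q$ and $p>q$ gives $-p\ln p\ge-\min(p,q)\ln q$. Since $(q-p)_+\le|p-q|^{1/2}q^{1/2}$, H\"older's inequality yields
\begin{equation}
\label{eq:holder}
h(q)-h(p)\le\int(q-p)_+|\ln q|\le\left(\int(p-q)^2\right)^{1/4}\left(\int q^{2/3}|\ln q|^{4/3}\right)^{3/4}.
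\end{equation}
The last factor is at most $C$, because the variance of $q$ lies in $[1,1+M^2]$. Taking expectations and using Jensen's inequality and Eq.~(\ref{eq:L2}) proves Eq.~(\ref{eq:one}).

\subsection{Conservation of the minimum}
\label{sec:min}

Put $\tau=K^{-1/36}$, so that $\delta=\tau^9$, and assume for now that $K$ is large in terms of $M$. For $0\le l\le L$ and $\chi\in J=[-1/(2M),M+1]$, define
\begin{equation}
g_l(\chi)=\tau\ln(1+\chi)+\frac1K\sum_{j>l}\ln(1+a_j\chi),\qquad
\Psi_l(\chi)=f_l\bigl(g_l'(\chi)\bigr)+g_l(\chi)-\chi g_l'(\chi).
\end{equation}
The potential $\Psi_l$ treats the first $l$ antennas exactly and the others by the replica prescription. The term with $\tau$ ensures that $g_l'\ge\tau/C$ and $g_l''\le-\tau/C$ on $J$. By Eq.~(\ref{eq:immse}), the derivative
\begin{equation}
\label{eq:dPsi}
\Psi_l'(\chi)=g_l''(\chi)\bigl\{f_l'\bigl(g_l'(\chi)\bigr)-\chi\bigr\}
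\end{equation}
is negative for $\chi<0$ and positive for $\chi>M$. Every minimizer of $\Psi_l$ on $J$ thus lies in $[0,M]$ and satisfies $f_l'(g_l'(\chi))=\chi$.

Fix $l\ge1$. Let $\chi$ minimize $\Psi_j$, where $j$ is either $l-1$ or $l$, and put $\lambda_j=g_j'(\chi)$. Since $\delta/\tau$ is small, for each $|t|\le2\delta$ there is a $\chi'\in J$ with $g_j'(\chi')=\lambda_j+t$ and $|\chi'-\chi|\le C\delta/\tau$. Then
\begin{equation}
\label{eq:squeeze}
\chi't\le f_j(\lambda_j+t)-f_j(\lambda_j)\le\chi t .
\end{equation}
The right inequality is the concavity of $f_j$. The left one follows from $\Psi_j(\chi')\ge\Psi_j(\chi)$ and $g_j(\chi')\le g_j(\chi)+\lambda_j(\chi'-\chi)$.

For either choice of $j$, write $f=f_{l-1}$, $\lambda=g_l'(\chi)\in[2\delta,2M^2]$ and $\gamma=a_l/(1+a_l\chi)\in[0,M]$, so that $g_{l-1}'(\chi)=\lambda+\gamma/K$. Equations (\ref{eq:immse}) and (\ref{eq:step}) give $|f_j(\lambda_j+t)-f(\lambda+t)|\le M^2/K$. Hence Eq.~(\ref{eq:squeeze}) implies
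\begin{equation}
|f(\lambda+t)-f(\lambda)-\chi t|\le C\delta^2/\tau\qquad(|t|\le2\delta).
\end{equation}
The derivative of a concave function lies between its forward and backward difference quotients of step $\delta$. Consequently
\begin{equation}
\label{eq:flat}
|f'(\lambda+t)-\chi|\le C\delta/\tau=C\tau^8\qquad(|t|\le\delta).
\end{equation}
In particular, at this $\lambda$ we have $\epsilon\le C\tau^8$ and $|v-\chi|\le C\tau^8$. By the definition of the potentials,
\begin{equation}
K\{\Psi_l(\chi)-\Psi_{l-1}(\chi)\}
=\Bigl[K\{f_l(\lambda)-f(\lambda)\}-\ln(1+a_l\chi)\Bigr]-\int_0^\gamma\bigl\{f'(\lambda+s/K)-\chi\bigr\}ds .
\end{equation}
The square bracket is at most $C\tau$ in modulus by Eq.~(\ref{eq:one}), and so is the integral by Eq.~(\ref{eq:flat}). Thus $\Psi_{l-1}$ and $\Psi_l$ differ by at most $C\tau/K$ at a minimizer of either one, and their minima differ by no more. Summing over $l$ gives
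\begin{equation}
\label{eq:conserve}
\bigl|\min\Psi_L-\min\Psi_0\bigr|\le C\tau .
\end{equation}

It remains to read off the two ends. On $[0,M]$, the function $\Psi_L$ is within $C\tau$ of $f_L(0)=\IH$, and $\Psi_0$ is within $C\tau$ of
\begin{equation}
\Psi(\chi)=f_0\bigl(g'(\chi)\bigr)+g(\chi)-\chi g'(\chi),\qquad g(\chi)=-G(-\chi).
\end{equation}
Moreover,
\begin{equation}
\label{eq:legendre}
\min_{0\le\chi\le M}\Psi(\chi)=\min_{0\le\lambda\le G'(0)}\{\widehat G(\lambda)+f_0(\lambda)\}=\min_{\lambda\ge0}\{\widehat G(\lambda)+f_0(\lambda)\}.
\end{equation}
Indeed, all three vanish if $G\equiv0$. Otherwise $\widehat G(0)=\infty$, the function $g'$ maps $[0,\infty)$ onto $(0,G'(0)]$, and $\widehat G(g'(\chi))=g(\chi)-\chi g'(\chi)$ by concavity. As in Eq.~(\ref{eq:dPsi}), $\Psi$ increases for $\chi>M$, which gives the first equality. The second holds because $f_0$ is nondecreasing and $\widehat G\ge0=\widehat G(G'(0))$.

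Both $\IH$ and the minimum (\ref{eq:legendre}) lie in $[0,M^3]$, so small $K$ is covered by enlarging $C$. Equations (\ref{eq:conserve}) and (\ref{eq:legendre}) thus prove part (i) of the following theorem. Part (ii) is deduced from it in the Appendix.

\medskip
\noindent\textbf{Theorem.} \emph{Consider the channel (\ref{eq:model}) with $\sigma>0$ and independent symbols from a finite subset of the unit disk, and let}
\begin{equation}
\label{eq:main}
\Delta=\IH-\min_{\lambda\ge0}\left\{\widehat G(\lambda)+I_{\Rt}\left(\frac\lambda{\sigma^2}\right)\right\}.
\end{equation}
\begin{itemize}
\item[(i)] \emph{If Eq.~(\ref{eq:M}) holds and $G$ is formed from $\beta=K/L$ and the empirical spectrum of $\Rr$, then $|\Delta|\le CK^{-1/36}$, where $C$ depends only on $M$.}
\item[(ii)] \emph{Let $K,L\to\infty$ with $K/L\to\beta\in(0,\infty)$ and $\sigma$ fixed. Suppose that the eigenvalue distributions of $\Rr$ and $\Rt$ converge weakly to compactly supported limits, and that $\Tr\Rr+\Tr\Rt=O(K)$. If $G$ is formed from the limiting $\beta$ and $\rho_{\Rr}$, then $\Delta\to0$.}
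\end{itemize}

We add three comments. First, part (ii) is Eq.~(\ref{eq:HTK}) in the setting of Ref.~\cite{HTK}. The trace bound is how we read the assumption of finite moments made there, and it is automatic for correlation matrices with unit diagonal. Some such bound is necessary. For $\Rt=\bm I$, a single sufficiently large eigenvalue of $\Rr$ reveals all the symbols without affecting the limiting spectrum.

Second, the saddle-point equations $\lambda=G'(-\chi)$ and $\chi=\sigma^{-2}I_{\Rt}'(\lambda/\sigma^2)$ may have any number of solutions. The theorem selects one with the smallest potential, and the bound in (i) is uniform across phase transitions.

Third, nothing is assumed about the eigenvectors of $\Rt$. The function $I_{\Rt}$ depends on them and need not converge, which is why the theorem is stated for the difference $\Delta$.

\section{Summary}
\label{sec:sum}

We have proved the formula of Hatabu, Takeda and Kabashima for the Gaussian Kronecker channel with independent finite-alphabet symbols, under the spectral and trace conditions of the theorem. The proof rests on two short relations. Inequality (\ref{eq:squeeze}) shows that the mutual information is nearly linear at a minimizer of the replica potential, and identity (\ref{eq:key}) shows that near linearity forces the estimation error to concentrate. The minimum of the potential is then almost unchanged by each added antenna. We have not tried to optimize the exponent $1/36$.

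\appendix*
\section{Limiting spectra and real channels}

\subsection{Proof of part (ii)}

Suppose first that $\|\Rr\|$ and $\|\Rt\|$ stay bounded, so that Eq.~(\ref{eq:M}) holds with a fixed $M$. Then $g$ and $g'$ converge uniformly on $[0,M]$ to their versions for the limiting spectrum. Since $f_0$ is $M$-Lipschitz and Eq.~(\ref{eq:legendre}) holds for both versions of $G$, part (i) gives $\Delta\to0$.

In general, fix a number strictly above both limiting supports, and replace by zero all eigenvalues of $\Rr$ and $\Rt$ that exceed it. There are at most $n=o(K)$ of them, where we take $n\ge1$. The limiting spectra are unchanged, and $\bm H$ and $\sqrt{\Rt}$ change by matrices of rank at most $n$.

Consider two channels $\bm A\bm b+\bm z$ and $\bm A'\bm b+\bm z$ with standard noise and $\mathrm{rank}(\bm A-\bm A')\le n$. Their outputs have the same projection onto the orthogonal complement of the range of $\bm A-\bm A'$. The covariance of $\bm b$ is at most $\bm I$. By fact (a) and concavity of the logarithm, the remaining coordinates of the first output add between $0$ and $n\ln(1+\Tr\bm A^\dag\bm A/n)$ to the mutual information, and likewise for the second. Hence the two mutual informations differ by at most
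\begin{equation}
n\ln\left(1+\frac{\Tr\bm A^\dag\bm A+\Tr\bm A'^\dag\bm A'}{n}\right).
\end{equation}
Apply this to $\bm H/\sigma$, for which $\E\Tr\bm H^\dag\bm H=\Tr\Rr\Tr\Rt/L=O(K)$, and to $\sqrt{\lambda\Rt}/\sigma$ with $0\le\lambda\le G'(0)$. By Jensen's inequality, the truncation changes $\IH$ and $I_{\Rt}(\lambda/\sigma^2)$ by at most $(n/K)\ln(1+O(K)/n)=o(1)$, uniformly in these $\lambda$. Only these $\lambda$ matter, by the second equality in Eq.~(\ref{eq:legendre}), whose proof did not use Eq.~(\ref{eq:M}). This reduces part (ii) to the bounded case.

\subsection{Real channels}

The experiments of Ref.~\cite{HTK} use real matrices, symbols and noise. The theorem then holds with $\widehat G/2$ in place of $\widehat G$, where $G$ is still given by Eq.~(\ref{eq:G}) and $I_{\Rt}$ refers to the real channel. To see this, define $f_l=(2/K)I(\bm b;\D_{l,\lambda})$. This absorbs the factor $1/2$ in the real forms of facts (a) and (b), so Eq.~(\ref{eq:immse}) and the inequalities in Eq.~(\ref{eq:step}) are unchanged. The factor $1/2$ in the Gaussian exponents affects only constants in Sections~\ref{sec:var} and \ref{sec:error}. In Eq.~(\ref{eq:L2}) each $1/(\pi t)$ becomes $(2\pi t)^{-1/2}$, which is again Lipschitz for $t\ge2$. Before using Eq.~(\ref{eq:holder}), multiply the observation by 2. This leaves $h(q)-h(p)$ unchanged and bounds both densities by $1/(2\sqrt{2\pi})<1/e$. Equation (\ref{eq:one}) follows, and Section~\ref{sec:min} applies with $f_L(0)=2\IH$ and $f_0(\lambda)=2I_{\Rt}(\lambda/\sigma^2)$.

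\end{document}
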